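# Can Data Allocation Replace Active Learning in Meta-learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner with a limited budget of labels must divide them among its training tasks. Cioba et al. (2022) computed the best uniform allocation for MAML on mixed linear regression, and left non-uniform allocation largely open. How much can be gained by an unequal allocation and a better learner? How much more by choosing every task and every input adaptively? We answer both questions for Gaussian tasks with any known covariance $\Sigma$, in dimension $p$, with label noise $\sigma$ and budget $b$. We show that: 1) No strategy, however adaptive, learns the initialization with worst-case squared error below $[(\operatorname{tr}\Sigma^{1/2})^2+p\sigma^2]/b$, given the same average input energy; 2) When the budget and the effective dimension are large, an explicit allocation, fixed in advance and using random inputs, has error at most $(1+o(1))(\operatorname{tr}\Sigma^{1/2}+\sigma\sqrt p)^2/b$. Active learning then gains at most a factor of two, which is sharp, and gains nothing to leading order when noise is small; 3) Up to three labels per task and a lower-order term, the allocation problem is equivalent to a deterministic problem with one variable per task; 4) For a mixture of easy and hard isotropic tasks, the easy ones should get more data below an explicit budget threshold, and less data above it.

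## 1 Introduction

Meta-learning uses many small datasets to find a model that adapts quickly to a new task. When labels are expensive, whoever collects the data must decide how many tasks to include and how many labels to buy for each. Cioba et al. (2022) formulated this *data allocation* problem and studied it for MAML (Finn et al. 2017). In mixed linear regression, they computed the best number of labels per task when all tasks receive the same number. In experiments on images, they found that easy tasks should receive more labels than hard ones when both are trained jointly.

Data allocation gives little control over an experiment. The inputs are random, and only their number is chosen, before any data is seen. An *active* strategy can inspect each label, move between tasks, and aim the next input in any direction. One would expect this freedom to matter most when tasks vary much more in some directions than in others. What is the smallest error that such a strategy can reach? How much of its gain is available by choosing task sizes alone?

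We find that task sizes alone recover almost all of it. Small tasks reveal only the directions in which tasks vary most, while large tasks also reach the others. A suitable profile of sizes therefore distributes information across directions in the proportions that an active learner would choose. Our contributions are:

- We prove a lower bound for all learners and all active strategies, with the sharp constant (section *'The data allocation problem'*, Theorem 1).

- We reduce the allocation problem to a deterministic optimization, for every task covariance and arbitrary noise levels. The reduction holds at finite dimension and budget (section *'Computation of the optimum'*, Theorem 2).

- We construct an allocation that comes within a factor of two of the active optimum when the effective dimension is large, and matches it when noise is also small. In one example, MAML has error at least $p/b$, while our allocation and the best active strategy both have error $(1+o(1))(\ln p)^2/b$ (section *'Solution of the non-uniform allocation'*, Theorems 3 and 4).

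- We determine when the optimal learner should give more data to easy tasks, in the regression model of Cioba et al. (section *'Easy vs hard tasks'*, Theorem 5).

## 2 Related Work

Cioba et al. (2022), building on Bernacchia (2021), expand the test loss of one-step MAML for isotropic tasks. They do not compare it with other learners or give lower bounds. The work closest to our model is Konobeev et al. (2021), which characterizes the optimal risk for Gaussian tasks with known covariance in terms of the generalized least squares estimator. We start from the same estimator. However, their inputs and task sizes are given, and they do not optimize over either. Lucas et al. (2021) prove minimax bounds for given sample sizes, and Kong et al. (2020) combine small and large tasks to learn a finite mixture of regressions. Chen et al. (2022) study adaptive sampling of source tasks for a shared representation.

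In statistics, optimal designs for random coefficient regression are studied through equivalence theorems and numerical optimization (Mentré et al. 1997; Prus 2020). There the experimenter chooses the inputs. Our optimal active strategy is the classical allocation of Neyman (1934), applied to directions. The use of a trace constraint to obtain a bound of the form $(\operatorname{tr}\Sigma^{1/2})^2$ parallels Gill and Massar (2000). To our knowledge, it was not known that task sizes alone can attain this bound.

Our problem requires the expected information in a random sample. Dereziński, Liang, Liao and Mahoney (2020) and Dereziński and Rebrova (2024) approximate its noiseless version, the expected projection, when the stable rank is large compared with the sample size. That condition fails in our examples. Exact formulas are known for determinantal sampling (Dereziński, Liang and Mahoney 2020; Mutný et al. 2020). We transfer such a formula to independent inputs. To do so we use an observation of Dereziński, Warmuth and Hsu (2022): weighting a Gaussian sample by its squared volume adds two degrees of freedom to its Wishart law. We combine tasks using the concavity of the Kalman update, as in Sinopoli et al. (2004).

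## 3 Meta-learning

In mixed linear regression, task $i$ and its data are generated by

$$
\theta_i\sim\mathcal N(\theta_0,\Sigma),\qquad x\sim\mathcal N(0,I_p),\qquad y\mid x,\theta_i\sim\mathcal N(\theta_i^Tx,\sigma_i^2),\tag{1}
$$

with independent draws. The mean $\theta_0\in\mathbb R^p$ is unknown, while $\Sigma\ne0$ and $\sigma_i>0$ are known. Tasks are *homogeneous* if $\sigma_i=\sigma$ for all $i$. After a rotation, $\Sigma=\operatorname{diag}(s_1^2,\dots,s_p^2)$ with $s_1\ge\dots\ge s_p\ge0$. We write

$$
\nu^2=\sum_js_j^2,\qquad S=\sum_js_j,\qquad d=\frac{S^2+p\sigma^2}{\nu^2+\sigma^2}\in[1,p],\tag{2}
$$

and call $d$ the *effective dimension*. Cioba et al. consider the isotropic case $\Sigma=(\nu^2/p)I$, where $d=p$. They also allow an input scale $\lambda_i$, which for us amounts to replacing $\sigma_i$ by $\sigma_i/\lambda_i$.

During *meta-training*, any learner may be used to compute an initialization $\omega$. For *meta-testing* we keep the protocol of Cioba et al.: one gradient step of size $\alpha_r$ on $n_r$ points of a new task $\theta'$ with noise $\sigma_r$, followed by evaluation with half the squared error. If these points have inputs $X$ and noise $z$, the adapted parameter differs from $\theta'$ by $(I-\frac{\alpha_r}{n_r}X^TX)(\omega-\theta')+\frac{\alpha_r}{n_r}X^Tz$. Averaging gives

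$$
\overline{\mathcal L}^{test}=\frac{\sigma_r^2}{2}\Big(1+\frac{\alpha_r^2p}{n_r}\Big)+\frac{h_r}{2}\Big(\nu^2+\mathbb E|\omega-\theta_0|^2\Big),\qquad h_r=(1-\alpha_r)^2+\alpha_r^2\frac{p+1}{n_r}.\tag{3}
$$

Meta-training affects only $\mathbb E|\omega-\theta_0|^2$, which we call the *error*.

Let task $i$ have $n_i\ge0$ labels in total, with input matrix $X_i\in\mathbb R^{n_i\times p}$. Its information about $\theta_0$ is $J_i=J_\Sigma(X_i)$, where

$$
J_\Sigma(X)=X^TA^{-1}X,\qquad A=X\Sigma X^T+\sigma^2I,\tag{4}
$$

and $\sigma$ is the noise of that task. The best error for the allocation $\mathbf n=(n_1,\dots,n_m)$ is

$$
R(\mathbf n)=\inf_\omega\sup_{\theta_0}\mathbb E|\omega-\theta_0|^2=\mathbb E\operatorname{tr}\Big(\sum_iJ_i\Big)^{-1},\tag{5}
$$

where a singular matrix gives $\infty$. This identity is standard. Generalized least squares attains the right side. Conversely, the Bayes error for the prior $\mathcal N(0,\tau I)$ is $\mathbb E\operatorname{tr}(\tau^{-1}I+\sum_iJ_i)^{-1}$, which increases to the same value as $\tau\to\infty$.

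## 4 The data allocation problem

For a budget of $b$ labels, we define

$$
R^\star(b,m)=\min_{n_1+\dots+n_m\le b}R(\mathbf n),\qquad R^\star(b)=\min_mR^\star(b,m).\tag{6}
$$

The second quantity is used for homogeneous tasks only.

An *active strategy* collects at most $b$ labels one at a time. At each step it chooses a task, old or new, and an arbitrary input $x_t\in\mathbb R^p$. These choices may be random and may depend on all earlier observations. Since large inputs would remove the noise, we require $\mathbb E\sum_t|x_t|^2\le pb$ for every $\theta_0$, which is the energy of $b$ random inputs. Let $R^{act}(b)$ be the minimax error over all active strategies and learners. Every allocation is an active strategy, so $R^{act}(b)\le R^\star(b)$.

**Theorem 1.** *For homogeneous tasks and every budget,*

$$
R^{act}(b)\ \ge\ \frac{S^2+p\sigma^2}{b}\ =\ \frac{d\,(\nu^2+\sigma^2)}{b}.\tag{7}
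$$

*Conversely, $R^{act}(b)\le S^2/(b-p)+p\sigma^2/b$ for $b>p$.*

*Proof.* See Appendix B. ∎

Theorem 1 limits every improvement that can be made during meta-training. The strategy that attains it takes one label per task and aims each input along an eigenvector of $\Sigma$.

### 4.1 Computation of the optimum

Equation (5) involves the inverse of a sum of random matrices, so it is hard to optimize directly. We describe task $i$ instead by a *level* $\kappa_i\in(0,\infty]$. A task at level $\kappa$ will behave like one observation of $\theta_i$ with noise covariance $\kappa I$, at a cost of about

$$
N_i(\kappa)=\sum_{j=1}^p\frac{s_j^2}{s_j^2+\kappa}+\frac{\sigma_i^2}{\kappa}\tag{8}
$$

labels. This leads to the deterministic problem

$$
V(B)=\min\Bigg\{\sum_{j=1}^p\Big(\sum_{i=1}^m\frac1{s_j^2+\kappa_i}\Big)^{-1}\ :\ \sum_{i=1}^mN_i(\kappa_i)\le B\Bigg\}.\tag{9}
$$

For $B>0$ the minimum exists, by compactness in the variables $1/\kappa_i$.

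**Theorem 2.** *Let $\Delta_m=p(1+\ln m)+\sqrt{2b\ln(b+1)}$. For every $\Sigma$, all noise levels $\sigma_1,\dots,\sigma_m$, and $b>2m+\Delta_m$,*

$$
V(b+m+p)\ \le\ R^\star(b,m)\ \le\ \Big(1+\frac1b\Big)V(b-2m-\Delta_m).\tag{10}
$$

*Proof.* See Appendix C. ∎

There is no assumption on the spectrum of $\Sigma$. The proof also turns any feasible levels $\kappa_1\le\dots\le\kappa_m<\infty$ into task sizes. The sizes are drawn from explicit distributions before any data is seen, and are redrawn if they exceed the budget. In each draw, the mean size of task $i$ lies between $N_i(\kappa_i)+2$ and $N_i(\kappa_i)+2+p/i$.

## 5 Solution of the non-uniform allocation

In this section tasks are homogeneous. When noise is negligible, the optimal active strategy collects information proportional to $1/s_j$ about coordinate $j$. A task at level $\kappa$ supplies $1/(s_j^2+\kappa)$, which has the wrong shape. However,

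$$
\frac1s=\frac2\pi\int_0^\infty\frac{dt}{s^2+t^2},
$$

so tasks with equally spaced values of $\sqrt\kappa$ supply the right shape together. The next theorem uses this profile, shifted to account for noise.

**Theorem 3.** *Let $H=S+\sigma\sqrt p$.*

*(i) If $B=b-2m-2p-\Delta_m>0$, the levels*

$$
\kappa_i=\frac{\sigma^2}{p}+\Big(\frac{\pi H}{2B}\Big)^2(i-1)^2,\qquad i=1,\dots,m,\tag{11}
$$

*give*

$$
R^\star(b,m)\le\Big(1+\frac1b\Big)\Big(\frac{H^2}{B}+\frac{\nu^2+\sigma^2}{m}\Big).\tag{12}
$$

*(ii) If $b'=b-2p-2-\Delta_b>0$, a suitable choice of $m$ gives*

$$
R^\star(b)\le\Big(1+\frac1b\Big)\frac{\big(S+\sigma\sqrt p+\sqrt{2(\nu^2+\sigma^2)}\big)^2}{b'}.\tag{13}
$$

*(iii) For every budget and every $0\le k<p$,*

$$
R^\star(b)\ge\frac{\big(s_1+\dots+s_k+\sigma\sqrt{p-k}\big)^2}{b}.\tag{14}
$$

*Proof.* See Appendix D. ∎

We have $b'\sim b$ as soon as $b/(p\ln2p)\to\infty$, which is only a logarithm above the number of unknowns. In this regime, dividing (13) by (7) gives, uniformly in $\Sigma$ and $\sigma$,

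$$
1\ \le\ \frac{R^\star(b)}{R^{act}(b)}\ \le\ (1+o(1))\Bigg(\frac{S+\sigma\sqrt p}{\sqrt{S^2+p\sigma^2}}+\sqrt{\frac2d}\Bigg)^2.\tag{15}
$$

The ratio is always at most $8+o(1)$. It is at most $2+o(1)$ when $d\to\infty$. It tends to $1$ if, in addition, $\sigma\sqrt p/S$ tends to zero or to infinity.

### 5.1 Comparison with MAML and the uniform allocation

The next theorem measures the gain over MAML and shows that the factor of two cannot be reduced.

**Theorem 4.** *(i) For any $\Sigma$, allocation, learning rates and train-validation split, MAML has error at least $p(\nu^2+\sigma^2)/b$, provided its meta-training loss has a unique minimizer almost surely.*

*(ii) If $s_j=1/j$, every uniform allocation has $R(\mathbf n)\ge\sqrt p/(3b)$.*

*(iii) If $s_j=1/j$, $p\to\infty$ and $b/(p\ln p)\to\infty$, then, uniformly in $\sigma$,*

$$
R^\star(b)\sim\frac{(\ln p+\sigma\sqrt p)^2}{b},\qquad R^{act}(b)\sim\frac{(\ln p)^2+p\sigma^2}{b}.
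$$

*Proof.* See Appendix D. ∎

Taking $\sigma\sqrt p=\ln p$ in (iii), the ratio tends to exactly two. Taking $\sigma\sqrt p=1$ gives the following comparison.

| Learner | Data collection | $b\times$ error |
|---|---|---|
| MAML | any allocation | $\ge p$ |
| optimal | any uniform allocation | $\ge\sqrt p/3$ |
| optimal | allocation (11) | $\sim(\ln p)^2$ |
| optimal | best active strategy | $\sim(\ln p)^2$ |

In general, the error of MAML is governed by $p$ and the optimal error by $d$. In the isotropic case the two dimensions coincide, and there is little room for improvement. The leading-order formula of Cioba et al., at their optimum, tends to the error $2p(\nu^2+\sigma^2)/b$ as the inner learning rate tends to zero. By Theorem 1, no strategy improves on that value by more than a factor of two.

## 6 Easy vs hard tasks

We now consider joint training on two types of task, in the isotropic model $\Sigma=(\nu^2/p)I$. Half of the $m$ tasks are easy, with noise $\sigma_e$, and half are hard, with noise $\sigma_h>\sigma_e$. Since only $\sigma_i/\lambda_i$ matters, this covers both notions of difficulty that Cioba et al. use for regression. Their evidence for favoring easy tasks comes from experiments with MAML. For the optimal learner, we can say exactly when the recommendation holds.

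**Theorem 5.** *Fix $\nu,\sigma_e,\sigma_h$ and $\beta>0$. Let $b=\lfloor\beta mp\rfloor$ and let $m,p\to\infty$ at any relative rate. Put $\gamma_e=\sigma_e/\nu$ and $\gamma_h=\sigma_h/\nu$. In any optimal allocation, the average number of labels per task of type $t\in\{e,h\}$, divided by $p$, converges to*

$$
a_t^\star=\Big(1-\frac{\gamma_t}{z}\Big)_+(1+\gamma_tz),\tag{16}
$$

*where $z>0$ is the unique solution of $a_e^\star+a_h^\star=2\beta$. Moreover, $a_e^\star-a_h^\star$ has the same sign as*

$$
1+\frac{\sigma_e\sigma_h}{\nu^2}-\beta .
$$

*Proof.* See Appendix E. ∎

With fewer labels per task than parameters, easy tasks should get more data, whatever the noise levels. The recommendation reverses at $p(1+\sigma_e\sigma_h/\nu^2)$ labels per task. Beyond that point, the parameters of an easy task are known well enough that an additional label is worth more on a hard task.

## 7 Discussion

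We determined how far the error of meta-training can be reduced, at a fixed budget, in Gaussian mixed linear regression. The limit is $(S^2+p\sigma^2)/b$. When the effective dimension and the budget are large, a fixed profile of task sizes comes within a factor of two of it, and reaches it when noise is small. The profile depends on the eigenvalues of the task covariance but not on its eigenvectors.

Our upper bounds use known $\Sigma$ and $\sigma_i$, while the lower bounds remain valid when these are unknown. We kept the meta-testing protocol of Cioba et al., which weights all directions of the error equally. An adaptation step that uses $\Sigma$ would weight them differently, and (15) need not hold for it. We also do not know the worst ratio in (15) over all effective dimensions, which lies between $2$ and $8$. Finally, the proofs rely on Gaussian inputs, and we have not tested the profile (11) on neural networks.

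## A Computation of the information in one task

### A.1 Basic identities

Let $X$ have $n$ rows and columns $\xi_1,\dots,\xi_p$. With $A$ as in (4), put $A_{-j}=A-s_j^2\xi_j\xi_j^T$. The Sherman–Morrison formula gives

$$
J_\Sigma(X)_{jj}=f_j\big(\xi_j^TA_{-j}^{-1}\xi_j\big),\qquad f_j(v)=\frac{v}{1+s_j^2v}.\tag{17}
$$

The function $f_j$ is increasing and concave, and $f_j(1/\kappa)=1/(s_j^2+\kappa)$. Expanding $\operatorname{tr}(A^{-1}A)$ gives

$$
\sum_js_j^2J_\Sigma(X)_{jj}+\sigma^2\operatorname{tr}A^{-1}=n.\tag{18}
$$

If $Q$ has orthonormal columns, then $A^{1/2}Q(Q^TAQ)^{-1}Q^TA^{1/2}$ is an orthogonal projection. Hence

$$
A^{-1}\succeq Q(Q^TAQ)^{-1}Q^T,\qquad J_\Sigma(X)\succeq J_\Sigma(Q^TX).\tag{19}
$$

A positive definite matrix satisfies $(M^{-1})_{jj}\ge1/M_{jj}$. Thus (5) and Jensen's inequality give

$$
R(\mathbf n)\ge\sum_j\frac1{F_j},\qquad F_j=\sum_i\mathbb E(J_i)_{jj}.\tag{20}
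$$

Let $\mathcal W_t(k)$ be the Wishart law, that of the Gram matrix of a $k\times t$ standard Gaussian matrix. We use two standard facts (Muirhead 1982, Chapter 3):

- For $k\ge t$, the density of $\mathcal W_t(k+2)$ with respect to $\mathcal W_t(k)$ is $\frac{(k-t)!}{k!}\det(\cdot)$.
- For $k\ge t+2$, the inverse of a $\mathcal W_t(k)$ matrix has mean $I/(k-t-1)$.

Empty determinants equal one.

### A.2 From levels to labels

**Lemma 1.** *Let $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_p)\succeq0$ and $0<\kappa<\infty$. Let $T\subseteq\{1,\dots,p\}$ contain each $j$ independently with probability $\ell_j/(\ell_j+\kappa)$. Let $L$ be an independent Poisson variable with mean $\sigma^2/\kappa$, and put $k=|T|+L$. Given $T$ and $L$, let $X$ be a $(k+2)\times p$ standard Gaussian matrix. Then*

$$
\mathbb E\,J_\Lambda(X)\succeq(\Lambda+\kappa I)^{-1}.
$$

*Proof.* Condition on $T$ and $L$. Put $t=|T|\le k$, and let $X_T$ consist of the columns indexed by $T$. Choose, as a measurable function of $X_T$ alone, a $(k+2)\times k$ matrix $Q$ with orthonormal columns whose range contains the columns of $X_T$. Let $O$ be an independent uniformly random $k\times k$ orthogonal matrix, and set $Y=OQ^TX$. By (19), $J_\Lambda(X)\succeq J_\Lambda(Y)$. We compute $\mathbb EJ_\Lambda(Y)$ exactly.

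The columns of $Y$ outside $T$ are independent standard Gaussian vectors, independent of $Y_T$. The law of $Y_T$ is invariant under left multiplication by orthogonal matrices, so it is determined by the law of its Gram matrix. That matrix is $Y_T^TY_T=X_T^TX_T\sim\mathcal W_t(k+2)$. Therefore $Y$ has conditional density

$$
\frac{(k-t)!}{k!}\det(Y_T^TY_T)
$$

with respect to the standard Gaussian law $\mathcal G_k$ on $k\times p$ matrices.

Put $Z(\Lambda)=e^{\sigma^2/\kappa}\prod_j(1+\ell_j/\kappa)$. The probability of a given set $T$ together with $L=k-t$ is

$$
\frac{\sigma^{2(k-t)}\prod_{j\in T}\ell_j}{Z(\Lambda)\,\kappa^k\,(k-t)!}.
$$

Multiply the last two expressions and sum over $T$. By the expansion of $\det(I_p+\sigma^{-2}\Lambda Y^TY)$ in principal minors, the pair $(k,Y)$ has density

$$
\frac{1}{Z(\Lambda)\kappa^kk!}\sum_{|T|\le k}\sigma^{2(k-|T|)}\det(Y_T^TY_T)\prod_{j\in T}\ell_j=\frac{\det(\sigma^2I_k+Y\Lambda Y^T)}{Z(\Lambda)\,\kappa^kk!}.\tag{21}
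$$

Its total mass is one. Hence, for every diagonal $\Lambda\succeq0$,

$$
\sum_{k\ge0}\frac1{\kappa^kk!}\int\det(\sigma^2I_k+Y\Lambda Y^T)\,d\mathcal G_k(Y)=Z(\Lambda).
$$

Increase $\ell_j$ by one in this identity. The determinant is multiplied by $1+J_\Lambda(Y)_{jj}$, by the matrix determinant lemma. The right side is multiplied by $1+1/(\ell_j+\kappa)$. It follows that $\mathbb EJ_\Lambda(Y)_{jj}=1/(\ell_j+\kappa)$.

The off-diagonal entries are integrable because $J_\Lambda(Y)\succeq0$. Their means vanish because (21) is unchanged when a column of $Y$ changes sign. ∎

### A.3 From labels to levels

**Lemma 2.** *For a task $i$ with $n\ge0$ labels, there is a random level $\kappa>0$ such that*

$$
\mathbb EN_i(\kappa)\le n+1,\qquad \mathbb E(J_i)_{jj}\le\mathbb E\frac1{s_j^2+\kappa}\quad\text{for every }j.
$$

*Proof.* Let $\tilde X$ be standard Gaussian with $n+1$ rows, and define $\tilde\xi_j,\tilde A,\tilde A_{-j}$ from it as above. Let $g\sim\mathcal N(0,I_{n+1})$ be independent, and set $1/\kappa=g^T\tilde A^{-1}g$.

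Since $\tilde A\succeq\tilde A_{-j}$, we have $1/\kappa\le g^T\tilde A_{-j}^{-1}g$. The latter has the same law as $\tilde\xi_j^T\tilde A_{-j}^{-1}\tilde\xi_j$. By (17), $\mathbb Ef_j(1/\kappa)\le\mathbb EJ_\Sigma(\tilde X)_{jj}$. Also $\mathbb E(1/\kappa)=\mathbb E\operatorname{tr}\tilde A^{-1}$. The first claim now follows from (18).

The second claim is trivial if $n=0$. Otherwise, choose an $(n+1)\times n$ matrix $Q$ with orthonormal columns orthogonal to $\tilde\xi_j$, depending on $\tilde\xi_j$ alone. Then $Q^T\tilde AQ=Q^T\tilde A_{-j}Q$, and (19) gives

$$
1/\kappa\ \ge\ (Q^Tg)^T(Q^T\tilde A_{-j}Q)^{-1}(Q^Tg).
$$

The pair $(Q^Tg,Q^T\tilde A_{-j}Q)$ has the law of $(\xi_j,A_{-j})$ for a sample of size $n$. Apply $f_j$, take expectations, and use (17). ∎

## B Optimal error of active strategies

We prove Theorem 1. Give $\theta_0$ the prior $\mathcal N(0,\tau I)$. The likelihood of a transcript is a product of Gaussian label densities and of factors describing the choices of the strategy. The latter do not involve $\theta_0$ or any $\theta_i$. The posterior is therefore the same as if the realized inputs had been fixed in advance, and its covariance is $P=(\tau^{-1}I+\sum_iJ_i)^{-1}$. The worst-case error is at least $\mathbb E\operatorname{tr}P$.

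We bound $\operatorname{tr}P$ for each fixed collection of inputs. For fixed inputs the posterior mean is linear, say $\sum_iW_iy_i$, and $\operatorname{tr}P$ is its Bayes error. With $D=I-\sum_iW_iX_i$ and Frobenius norms, this reads

$$
\operatorname{tr}P=\tau\|D\|^2+\sum_i\|W_iX_i\Sigma^{1/2}\|^2+\sigma^2\sum_i\|W_i\|^2.
$$

The matrix $W_iX_i\Sigma^{1/2}$ has rank at most $n_i$, so its trace is at most $\sqrt{n_i}$ times its norm. Hence

$$
S=\operatorname{tr}(D\Sigma^{1/2})+\sum_i\operatorname{tr}(W_iX_i\Sigma^{1/2})\le\nu\|D\|+\sum_i\sqrt{n_i}\,\|W_iX_i\Sigma^{1/2}\|.
$$

Similarly,

$$
p=\operatorname{tr}D+\sum_i\operatorname{tr}(W_iX_i)\le\sqrt p\,\|D\|+\sum_i\|X_i\|\,\|W_i\|.
$$

Put $\mathcal E=\sum_i\|X_i\|^2$. The Cauchy–Schwarz inequality gives

$$
S^2\le\Big(b+\frac{2\nu^2}\tau\Big)\Big(\frac\tau2\|D\|^2+\sum_i\|W_iX_i\Sigma^{1/2}\|^2\Big),
$$

$$
p^2\le\Big(\frac{\mathcal E}{\sigma^2}+\frac{2p}\tau\Big)\Big(\frac\tau2\|D\|^2+\sigma^2\sum_i\|W_i\|^2\Big).
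$$

The second factors add up to $\operatorname{tr}P$, so

$$
\operatorname{tr}P\ge\frac{S^2}{b+2\nu^2/\tau}+\frac{p^2\sigma^2}{\mathcal E+2p\sigma^2/\tau}.
$$

Take expectations, use Jensen's inequality with $\mathbb E\,\mathcal E\le pb$, and let $\tau\to\infty$. This proves (7).

For the converse, assign $m_j=1+\lfloor(b-p)s_j/S\rfloor$ new tasks to coordinate $j$. Query each of them once, at $\sqrt{b/m_j}$ times the $j$-th basis vector. This uses at most $b$ labels and energy $pb$. The rescaled average of these $m_j$ labels is unbiased for the $j$-th coordinate of $\theta_0$, with variance $s_j^2/m_j+\sigma^2/b$. Summing over $j$ gives at most $S^2/(b-p)+p\sigma^2/b$. ∎

## C Reduction of the allocation problem

We prove the two inequalities of Theorem 2.

### C.1 Upper bound

Take any levels with $\sum_iN_i(\kappa_i)\le b-2m-\Delta_m$. Tasks with $\kappa_i=\infty$ receive no labels. Dropping them only reduces the costs below, so we may assume $\kappa_1\le\dots\le\kappa_m<\infty$. Define

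$$
C_i=\Big(\sum_{l\le i}(\Sigma+\kappa_lI)^{-1}\Big)^{-1},\qquad P_i=\Big(\sum_{l\le i}J_l\Big)^{-1}.
$$

The matrices $C_i$ are deterministic and diagonal, and $\operatorname{tr}C_m$ is the objective in (9).

Draw the sizes independently. Let $n_1=p+2+L$, where $L$ is Poisson with mean $\sigma_1^2/\kappa_1$. For $i\ge2$, let $n_i$ be the number of rows in Lemma 1, applied with $\Lambda=\Sigma+C_{i-1}$, level $\kappa_i$ and noise $\sigma_i$.

**Error.** We show that $\mathbb EP_i\preceq C_i$, averaging over both sizes and inputs. For the first task, $P_1=\Sigma+\sigma_1^2(X_1^TX_1)^{-1}$. A Poisson variable satisfies $\mathbb E[1/(L+1)]\le1/\mathbb EL$, so

$$
\mathbb EP_1=\Sigma+\sigma_1^2\,\mathbb E\Big[\frac1{L+1}\Big]I\preceq\Sigma+\kappa_1I=C_1.
$$

For $i\ge2$, write $X=X_i$, let $A$ be its matrix in (4), and put $\Phi(C)=(C^{-1}+X^TA^{-1}X)^{-1}$. Then $P_i=\Phi(P_{i-1})$. Completing the square shows that $\Phi(C)$ is the minimum over matrices $K$, in the positive semidefinite order, of

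$$
(I-KX)C(I-KX)^T+KAK^T.
$$

Thus $\Phi$ is increasing and concave. Since $P_{i-1}$ is independent of $X$, the induction hypothesis gives

$$
\mathbb E[P_i\mid X]\preceq\Phi(C_{i-1})=C_{i-1}-C_{i-1}J_{\Sigma+C_{i-1}}(X)\,C_{i-1},
$$

where the equality is Woodbury's identity. By Lemma 1,

$$
\mathbb EP_i\preceq C_{i-1}-C_{i-1}(C_{i-1}+\Sigma+\kappa_iI)^{-1}C_{i-1}=C_i.
$$

In particular, $\mathbb ER(\mathbf n)\le\operatorname{tr}C_m$.

**Cost.** For $i\ge2$, put $c_j=(C_{i-1})_{jj}$. The ordering of the levels gives $c_j\le(s_j^2+\kappa_i)/(i-1)$. Hence

$$
\mathbb En_i-2-N_i(\kappa_i)=\sum_j\Big(\frac{s_j^2+c_j}{s_j^2+c_j+\kappa_i}-\frac{s_j^2}{s_j^2+\kappa_i}\Big)\le\sum_j\frac{c_j}{s_j^2+c_j+\kappa_i}\le\frac pi.
$$

The bound $p/i$ also holds for $i=1$. Summing gives $\mathbb E\sum_in_i\le b-x$, where $x=\sqrt{2b\ln(b+1)}$.

The total $\sum_in_i$ is a nonnegative constant plus independent Bernoulli and Poisson variables. Its moment generating function at $t\ge0$ is therefore at most $\exp((b-x)(e^t-1))$. The Chernoff bound gives

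$$
\Pr\Big(\sum_in_i>b\Big)\le e^{-x^2/(2b)}=\frac1{b+1}.
$$

Conditioned on $\sum_in_i\le b$, the mean of $R(\mathbf n)$ is at most $(1+1/b)\operatorname{tr}C_m$. Some deterministic allocation within the budget does at least as well. ∎

### C.2 Lower bound

Fix an allocation, and order the tasks so that $\sigma_1\le\dots\le\sigma_m$. Take the random levels of Lemma 2 and put $v_i=1/\kappa_i$. Their total expected cost is at most $b+m$, and $F_j\le\sum_i\mathbb Ef_j(v_i)$. We replace them by deterministic levels.

The laws of $v_1,\dots,v_m$ add up to a measure of mass $m$. Let $v:(0,m)\to(0,\infty)$ be its non-increasing quantile function, so that $\int_0^mf(v(t))\,dt=\sum_i\mathbb Ef(v_i)$ for every measurable $f\ge0$. Set $\bar v_i=\int_{i-1}^iv(t)\,dt$. These numbers have three properties.

1. By concavity, $\sum_if_j(\bar v_i)\ge\sum_i\mathbb Ef_j(v_i)\ge F_j$.

2. The function $\varphi=\sum_js_j^2f_j$ is increasing and at most $p$. For $i\ge2$ we have $\varphi(\bar v_i)\le\int_{i-2}^{i-1}\varphi(v(t))\,dt$. Thus $\sum_i\varphi(\bar v_i)\le p+\sum_i\mathbb E\varphi(v_i)$.

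3. The laws of $v_1,\dots,v_l$ form a part of mass $l$ of the pooled measure. Thus $\sum_{i\le l}\mathbb Ev_i\le\int_0^lv(t)\,dt=\sum_{i\le l}\bar v_i$, with equality at $l=m$. Since $\sigma_i$ is non-decreasing, summation by parts gives $\sum_i\sigma_i^2\bar v_i\le\sum_i\sigma_i^2\,\mathbb Ev_i$.

We have $N_i(1/v)=\varphi(v)+\sigma_i^2v$. By properties 2 and 3, the levels $1/\bar v_i$ cost at most $b+m+p$. By property 1 and (20), their objective in (9) is at most $R(\mathbf n)$. ∎

## D Optimal non-uniform allocation in mixed linear regression

### D.1 Proof of Theorem 3

**(i)** Put $\delta=\pi H/(2B)$, $c=\sigma/\sqrt p$ and $r_j=(s_j^2+c^2)^{1/2}$. Then $\sum_jr_j\le H$ and $\sum_jr_j^2=\nu^2+\sigma^2$. For $r>0$, comparison with an integral gives

$$
\frac1{\delta r}\arctan\frac{m\delta}r\ \le\ \sum_{i=1}^m\frac1{r^2+\delta^2(i-1)^2}\ \le\ \frac1{r^2}+\frac\pi{2\delta r}.\tag{22}
$$

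Apply the upper bound with $r=r_j$ and with $r=c$. The levels (11) cost at most

$$
\sum_j\Big(\frac{s_j^2}{r_j^2}+\frac{\pi s_j^2}{2\delta r_j}\Big)+\frac{\sigma^2}{c^2}+\frac{\pi\sigma^2}{2\delta c}\ \le\ 2p+\frac{\pi H}{2\delta}\ =\ b-2m-\Delta_m.
$$

The function $1/\phi-\cot\phi$ increases on $(0,\pi/2]$, since its derivative is $\sin^{-2}\phi-\phi^{-2}>0$. Hence $1/\arctan x\le2/\pi+1/x$ for $x>0$. By the lower bound in (22), the objective in (9) is at most

$$
\sum_j\delta r_j\Big(\frac2\pi+\frac{r_j}{m\delta}\Big)\le\frac{H^2}B+\frac{\nu^2+\sigma^2}m.
$$

Theorem 2 now gives (12).

**(ii)** Put $G=\sqrt{2(\nu^2+\sigma^2)}$ and

$$
m=\Big\lceil\frac{b'G}{2(H+G)}\Big\rceil .
$$

Then $m\le b$, so $B\ge b'+2-2m\ge b'H/(H+G)$. The last bracket in (12) is at most $H(H+G)/b'+G(H+G)/b'$, which proves (13).

**(iii)** Replacing $s_{k+1},\dots,s_p$ by zero increases every $J_i$, so it suffices to treat that case. For $j>k$, the column $\xi_j$ is then independent of $A$, and $\mathbb EJ_\Sigma(X)_{jj}=\mathbb E\operatorname{tr}A^{-1}$. Taking expectations in (18) and summing over tasks gives

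$$
\sum_{j\le k}s_j^2F_j+\frac{\sigma^2}{p-k}\sum_{j>k}F_j\le b.
$$

By Cauchy–Schwarz, $b\sum_j1/F_j\ge(s_1+\dots+s_k+\sigma\sqrt{p-k})^2$. Now use (20). ∎

### D.2 Proof of Theorem 4

**(i)** The meta-training loss of MAML is a least squares objective, with residuals linear in $\omega$ and the labels. Its minimizer is therefore $\omega=\sum_iW_iy_i$, where the $W_i$ depend only on the inputs. If $y_i=X_i\theta$ for all $i$, then $\omega=\theta$ has zero loss. Hence $\sum_iW_iX_i=I$, and for every $\theta_0$ the error is

$$
\sum_i\mathbb E\operatorname{tr}\big(W_iX_i\Sigma X_i^TW_i^T\big)+\sigma^2\sum_i\mathbb E\|W_i\|^2.
$$

Replacing every $X_i$ by $X_iO$, with $O$ orthogonal, replaces $W_i$ by $O^TW_i$ and preserves the law of the inputs. The error is thus the same for $\Sigma$ and $O\Sigma O^T$. Averaging over $O$, it is the same for $\Sigma$ and $(\nu^2/p)I$. For the latter covariance $S^2=p\nu^2$, and Theorem 1 gives the claim.

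**(ii)** Let each task have $n\ge1$ labels, so that $m\le b/n$. By (17), $(J_i)_{11}\le1$, and so $F_1\le b/n$.

For $j>2n+1$, let $\Gamma$ consist of the first $2n+1$ columns of $X_i$. Then $A_{-j}\succeq(2n+1)^{-2}\Gamma\Gamma^T$, and $\mathbb E\operatorname{tr}(\Gamma\Gamma^T)^{-1}=1$. By (17),

$$
\mathbb E(J_i)_{jj}\le\mathbb E\operatorname{tr}A_{-j}^{-1}\le(2n+1)^2\le9n^2,
$$

so $F_j\le9nb$. Equation (20) gives

$$
bR(\mathbf n)\ge n+\frac{(p-2n-1)_+}{9n}\ge n+\frac p{9n}-\frac13\ge\frac{2\sqrt p-1}3\ge\frac{\sqrt p}3.
$$

**(iii)** Here $S\sim\ln p$ and $\nu^2<2$. Hence $\sqrt{\nu^2+\sigma^2}=o(\ln p+\sigma\sqrt p)$, uniformly in $\sigma$. The upper bound on $R^\star$ follows from (13). The lower bound follows from (14) with $k=\lfloor p/\ln p\rfloor$, for which $\sum_{j\le k}s_j\sim\ln p$ and $p-k\sim p$. The formula for $R^{act}$ follows from Theorem 1. ∎

## E Optimal allocation between easy and hard tasks

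We prove Theorem 5. All $s_j^2$ equal $s^2=\nu^2/p$. In the variable $u=s^2/(s^2+\kappa)\in[0,1)$, the objective in (9) is $\nu^2/\sum_iu_i$. A task of type $t$ costs $p\,c_t(u)$, where

$$
c_t(u)=u+\gamma_t^2\frac u{1-u}.
$$

This is a strictly convex bijection from $[0,1)$ to $[0,\infty)$, with derivative at least one. Its inverse $\psi_t$ is increasing, strictly concave and $1$-Lipschitz. Therefore

$$
U(a_e,a_h)=\psi_e(a_e)+\psi_h(a_h)
$$

has a unique maximizer $a^\star$ on the triangle $a_e,a_h\ge0$, $a_e+a_h\le2\beta$. It satisfies $a_e^\star+a_h^\star=2\beta$.

**Convergence.** Consider an allocation whose average sizes in the two groups are $pa_e$ and $pa_h$. For a task of type $t$, the random level of Lemma 2 satisfies $\mathbb Eu_i\le\psi_t((n_i+1)/p)$, by Jensen's inequality. Applying Jensen's inequality again within each group, and then (20), gives

$$
mR(\mathbf n)\ge\frac{2\nu^2}{U(a_e,a_h)+2/p}.
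$$

For the other direction, fix $\varepsilon\in(0,1)$ and give each task of type $t$ the level that costs $(1-\varepsilon)pa_t^\star$. Since $(2m+\Delta_m)/(mp)\to0$, these levels eventually cost at most $b-2m-\Delta_m$. Applying Theorem 2 and letting $\varepsilon\to0$ gives

$$
\limsup\ mR^\star(b,m)\le\frac{2\nu^2}{U(a^\star)}.
$$

Along optimal allocations, $U(a_e,a_h)$ therefore tends to $U(a^\star)$. By compactness and uniqueness, $(a_e,a_h)\to a^\star$.

**The maximizer.** We maximize $u_e+u_h$ under the convex constraint $c_e(u_e)+c_h(u_h)\le2\beta$. At the optimum, the derivative $c_t'(u_t)=1+\gamma_t^2/(1-u_t)^2$ equals a common value $1+z^2$ when $u_t>0$, and is at least this value when $u_t=0$. Hence $u_t=(1-\gamma_t/z)_+$, and $a_t^\star=c_t(u_t)$ is given by (16). The sum $a_e^\star+a_h^\star$ vanishes for $z\le\gamma_e$ and then increases strictly to infinity. So $z$ is unique and increases strictly with $\beta$.

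**The threshold.** If $z\le\gamma_h$, then $a_h^\star=0<a_e^\star$. If $z>\gamma_h$, then $a_t^\star=1+\gamma_t(z-1/z)-\gamma_t^2$, and

$$
a_e^\star-a_h^\star=(\gamma_h-\gamma_e)\Big(\gamma_e+\gamma_h-z+\frac1z\Big).
$$

This changes sign exactly once, from positive to negative, at the point $z>\gamma_h$ where $z-1/z=\gamma_e+\gamma_h$. There $a_e^\star=a_h^\star=1+\gamma_e\gamma_h$, so $\beta=1+\sigma_e\sigma_h/\nu^2$. ∎
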